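# Sharing an Annotator Without Randomness: Tight Mistake Bounds for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shared-annotator model of Cohen and Crammer, $K\ge2$ online binary tasks run in parallel and only one label is revealed per round. We determine the optimal mistake bound of deterministic learners in this model, up to universal constants, for every hypothesis class $H$, when each task is labeled without noise by a member of $H$. Over $n\ge K$ rounds the bound is $\Theta(K^2\log\Pi_H(\lceil n/K\rceil))$, where $\Pi_H$ is the sequential growth function. For every finite class and all large $n$ this is $\Theta(K^2\log|H|)$, however small the Littlestone dimension $d$ may be. Randomized learners need only $\Theta(K^2d)$ expected mistakes. The lower bound rests on a new structure theorem: every class contains a level-regular tree of stars that captures a constant power of its growth function. We extend the characterization to any number of labels per round. When at most half of the tasks are labeled per round and inputs are chosen adaptively, we also determine the optimal randomized bound for every failure probability up to $1/8$.

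## 1 Introduction

An annotator who serves many learners cannot check all of their predictions, so some mechanism must decide which ones are checked. The SHAMPO algorithm of Cohen and Crammer [7] makes this decision at random, favoring uncertain tasks. A parameter $b$ moves it between uniform sampling and a deterministic rule that always picks the least certain task. On separable data its expected mistake bound does not depend on the number of rounds, but the bound diverges at the deterministic end, $b\to0$. One may hope that a better measure of uncertainty would remove the need for randomness. After all, with full feedback and noiseless labels, a deterministic learner makes no more mistakes than the Littlestone dimension of the class [11].

We show that this hope fails for every infinite class, and we find by how much it fails for every class. In the noiseless setting, once two tasks share one label per round, the deterministic mistake bound is governed by the *number* of hypotheses that can be told apart in the available time. The logarithm of this number is usually a crude upper bound, to be replaced by a dimension. Here it is tight for all classes, with the same constants.

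We first describe a deterministic algorithm, called SOAP, and then state the matching lower bound and the combinatorial theorem behind it. We apply the result to separable linear classification in high dimension, where the bound of SHAMPO turns out to be optimal and every derandomization loses a logarithmic factor. We also treat tasks with different classes and guarantees that hold with high probability. All of our results concern mistakes rather than running time.

## 2 Problem Setting

Let $H$ be a class of at least two functions from a set $\mathcal X$ to $\{-1,+1\}$. There are $K\ge2$ tasks with unknown targets $h_1,\dots,h_K\in H$, and the annotator has bandwidth $\kappa\in\{1,\dots,K-1\}$. On round $t=1,\dots,n$ the learner sees inputs $x_{1,t},\dots,x_{K,t}$ and predicts labels $\hat y_{1,t},\dots,\hat y_{K,t}$. It then queries at most $\kappa$ tasks and sees $y_{i,t}=h_i(x_{i,t})$ for those tasks only. Let $M_{i,t}$ indicate that $\hat y_{i,t}\ne y_{i,t}$, and let $M=\sum_{i,t}M_{i,t}$. The learner knows $H$ and $n$.

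We write $\mathsf M_{\det}$ for the smallest worst-case value of $M$ over deterministic learners. We write $\mathsf M_{\rm rand}$ for the optimal worst-case value of $\mathbb E[M]$ over randomized learners, with the sequence fixed in advance. Against a deterministic learner the adversary may act adaptively, because the resulting play can be replayed as a fixed sequence. Throughout, $\lg=\log_2$, and $\asymp$ denotes equality up to universal constant factors.

A *decision tree* is a finite binary tree with an input at each internal node. A hypothesis *reaches* the leaf found by following its labels from the root. For $V\subseteq H$, the *sequential growth function* $\Pi_V(j)$ is the largest number of leaves reached by members of $V$ in a tree of depth at most $j$. It is also called the thicket shatter function [4]. The Littlestone dimension $\dim V$ is the supremum of all $j$ with $\Pi_V(j)=2^j$, and $\dim\emptyset=-1$. We set $d=\dim H$ and $V_{x,y}=\{h\in V:h(x)=y\}$.

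The function $\Pi_V(j)$ is monotone in $V$ and $j$. Joining two trees at a new root, and cutting a tree at depth $j$, give
$$\Pi_V(j+1)\ge\Pi_{V_{x,+1}}(j)+\Pi_{V_{x,-1}}(j),\qquad \Pi_V(j+k)\le\Pi_V(j)\,\Pi_V(k).\tag{1}$$
We also have
$$2^{\min(d,j)}\le\Pi_H(j)\le\sum_{k\le d}\binom jk,\qquad \min(j+1,|H|)\le\Pi_H(j)\le|H|.\tag{2}$$
The binomial bound is [4, Thm. 2.7]. The bound $j+1$ holds because any $j+1$ distinct hypotheses can be separated by a tree of depth at most $j$.

The standard optimal algorithm [11] predicts the label $\mathrm{SOA}(V,x)$ that maximizes $\dim V_{x,y}$ over $y$, with ties broken in a fixed way. If $0\le\dim V<\infty$, then
$$y\ne\mathrm{SOA}(V,x)\quad\Longrightarrow\quad\dim V_{x,y}<\dim V.\tag{3}$$

Finally, we use the abbreviations
$$p=\frac\kappa K,\qquad m=\lceil pn\rceil,\qquad\Lambda=\lg\Pi_H(m).$$
Thus $m$ is the number of labels that a task receives under an equal allocation, rounded up, and $1\le\Lambda\le m$.

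## 3 SOAP: Standard Optimal Algorithm with Particles

The algorithm is defined for $\kappa\le K/2$ and $d<\infty$. For each task it keeps a weighted committee of *particles*. A particle runs SOA on the labels that were really observed, together with guessed labels on a set $S$ of rounds. The annotator is sent to the tasks whose committees are most divided.

When a task is not queried, particles that disagree with the prediction *gain* weight. If such a particle is correct, then the learner has just made an unseen mistake, so checking that particle becomes more urgent. We take this direction of update from the apple-tasting algorithm of Chase and Mehalel [6].

> **Initialize:** For each task and each $S\subseteq\{1,\dots,n\}$, create a particle $(S,V)$ with $V=H$ and weight $p^{|S|}(1-p)^{n-|S|}$.
>
> **For** $t=1,\dots,n$:
>
> 1. Each particle $(S,V)$ of task $i$ votes for $\mathrm{SOA}(V,x_{i,t})$. Predict the weighted majority $\hat y_{i,t}$. Let $q_i\le1/2$ be the fraction of the weight of task $i$ that voted against it.
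> 2. Query the $\kappa$ tasks with the largest $q_i$.
> 3. In each queried task, halve the weight of every particle that voted wrongly. Then replace every $V$ by $V_{x_{i,t},y_{i,t}}$.
> 4. In each other task, multiply by $1+p/4$ the weight of every particle that voted against $\hat y_{i,t}$.
> 5. In every task, split each particle $(S,V)$ with $t\in S$ into $(S,V_{x_{i,t},+1})$ and $(S,V_{x_{i,t},-1})$. Divide its weight in proportion to $\Pi_{V_{x_{i,t},\pm1}}(\rho)$, where $\rho$ is the number of elements of $S$ larger than $t$.
>
> Particles with empty $V$ are discarded at once. Ties are broken in a fixed way.

Figure 1: The SOAP algorithm.

The algorithm averages over all sets $S$ and uses no random bits. It is not computationally efficient.

## 4 Analysis

Our main theorem determines the deterministic mistake bound for every class and bandwidth.

**Theorem 1** *For every class $H$ with $|H|\ge2$, all $1\le\kappa<K$ and all $n\ge K/\kappa$,*
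$$\mathsf M_{\det}\ \asymp\ K\min(d,n)+\frac{K(K-\kappa)}{\kappa}\,\lg\Pi_H\!\left(\left\lceil\frac{\kappa n}{K}\right\rceil\right).$$
*More precisely, with $G=K(K-\kappa)/\kappa$,*
$$\max\{K\min(d,n),\ 2^{-16}G\Lambda\}\ \le\ \mathsf M_{\det}\ \le\ K\min(d,n)+48\,G\Lambda .$$

The proof is in Appendix A.2, and we have not optimized the constants. We make three remarks.

First, for $\kappa\le K/2$ the second term dominates up to a constant, by (2), and so $\mathsf M_{\det}\asymp K^2\Lambda/\kappa$. In the original setting $\kappa=1$, every finite class satisfies
$$\mathsf M_{\det}\asymp K^2\lg|H|\qquad\text{for all } n\ge K|H|.$$

Second, no infinite class has a deterministic bound independent of $n$. This remains true when only one of the $K$ labels is withheld per round.

Third, the growth function appears only because the learner is deterministic. For comparison we record the randomized bound, whose proof is routine (Appendix A.3).

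**Proposition 2** *Under the assumptions of Theorem 1,*
$$\frac{K^2}{16\kappa}\min(d,m)\le\mathsf M_{\rm rand}\le\frac{K^2}{\kappa}\min(d,m).$$

The main difficulty in Theorem 1 is the lower bound. The adversary hides mistakes in one task by presenting equally urgent inputs in the others. It must therefore keep all tasks in comparable states, although the learner drives them into different parts of an arbitrary class. The following structure makes this possible.

A *literal* is a set of the form $\{h:h(x)=y\}$. An *$s$-star* is a list of $s\ge2$ literals $A_1,\dots,A_s$. Its *petals* in $V$ are the disjoint sets
$$P_j=(V\cap A_j)\setminus\bigcup_{l\ne j}A_l .$$
For example, a literal and its complement form a $2$-star.

A *profile* is a finite sequence $\alpha$ of nonnegative integers. Its *size* is $|\alpha|=\sum_l\alpha_l$, and its *cost* is $c(\alpha)=\sum_l(2^{\alpha_l}-1)$. We define recursively when $V$ *supports* a profile:

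- $V$ supports the empty profile if $V\neq\emptyset$.
- $V$ supports $(0,\sigma)$ if it supports $\sigma$.
- For $a\ge1$, $V$ supports $(a,\sigma)$ if there is a $2^a$-star all of whose petals in $V$ support $\sigma$.

A supported profile describes a tree of stars in which all stars on a given level have the same size. Support passes to supersets of $V$, and is unaffected by inserting or deleting zeros. It is also preserved when entries of $\alpha$ are decreased, because deleting literals from a star only enlarges the remaining petals.

**Theorem 3** *Let $|H|\ge2$ and let $m\ge1$ be any integer. Let $B$ be the largest size of a profile of cost at most $m$ that $H$ supports. Then*
$$B\ \le\ \lg\Pi_H(m)\ \le\ 480\,B .$$

The proof is in Appendix A.1. In particular, every class of $N\geq 2$ hypotheses contains a level-regular tree of stars with at least $N^{1/480}$ leaves.

## 5 From One Class to Other Settings

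### 5.1 Linear Classifiers

Consider the separable case of the setting of [7]. Inputs satisfy $\|\mathbf x_{i,t}\|\le1$, and each task has a vector $\mathbf u_i$ with $\|\mathbf u_i\|^2\le D$ and $y_{i,t}\mathbf u_i^\top\mathbf x_{i,t}\ge1$ for all $t$.

**Corollary 4** *Let $\kappa\le K/2$, $D\ge10$ and $m\ge2D$, and let the input dimension be at least $m+1$. Then*
$$\mathsf M_{\rm rand}\asymp\frac{K^2D}{\kappa},\qquad\mathsf M_{\det}\asymp\frac{K^2D}{\kappa}\,\lg\frac mD .$$

**Proof:** Let $k=\lfloor(D-2)/8\rfloor\ge D/20$. For $j\le m$ and $T\subseteq\{1,\dots,m\}$ with $|T|\le k$, put
$$\mathbf x_j=(\mathbf e_0+\mathbf e_j)/\sqrt2,\qquad \mathbf u_T=\sqrt2\Big(-\mathbf e_0+2\sum_{j\in T}\mathbf e_j\Big).$$
Then $\|\mathbf u_T\|^2\le D$, and $\mathbf u_T^\top\mathbf x_j$ is $+1$ for $j\in T$ and $-1$ otherwise. The resulting class has dimension at least $k$ and $\Pi(m)\ge(m/k)^k$. Both lower bounds follow from Theorem 1 and Proposition 2.

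For the upper bounds, regard $\mathbf u$ as a partial function, defined where $|\mathbf u^\top\mathbf x|\ge1$, as in [1]. A partial function reaches a leaf if it is defined and correct along the entire path. Facts (1) and (3) remain true, and the binomial bound in (2) follows from (3) by induction on depth. The upper-bound proofs of Lemma 11 and Proposition 2 do not use that hypotheses are total. The Perceptron makes at most $D$ mistakes on separable data of this kind [12], so $d\le D$ and $\Pi(m)\le(em/D)^D$. Substituting these bounds completes the proof. ∎

With a uniform prior, $\lambda=0$ and $b=1/2$, the bound stated in [7, Thm. 1] is at most $K^2D$ here. In the range of Corollary 4, no randomized algorithm improves this by more than a constant. Every deterministic algorithm, whatever its predictor or measure of uncertainty, loses a factor of order $\lg(n/(KD))$.

### 5.2 Tasks with Different Classes

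**Corollary 5** *Fix $K$, $\kappa$ and nonempty classes $H_1,\dots,H_K$, with $h_i\in H_i$. As $n\to\infty$, with constants depending on these data, the optimal deterministic mistake bound is*

- *$\Theta(n)$ if some class has infinite Littlestone dimension;*
- *$\Theta(\log n)$ if all dimensions are finite and more than $\kappa$ classes are infinite;*
- *$O(1)$ otherwise.*

**Proof:** The first case holds even with full feedback. Suppose then that all dimensions are at most $d^*<\infty$.

In the second case, extend all hypotheses by $-1$ to a common domain. The union of the classes has a polynomial growth function, and hence finite dimension, so Theorem 1 gives $O(\log n)$. For the lower bound, (2) and Theorem 3 show that each infinite class supports a profile of cost at most $n$ and size at least $\lg(n+1)/480$. This profile has at most $d^*$ positive entries, because supporting $L$ ones implies $\Pi(L)=2^L$. Hence all the infinite classes support the one-entry profile $(\lceil\lg(n+1)/(480d^*)\rceil)$, whose cost is at most $n$. Apply Lemma 10 with $\tau=1$ to $\kappa+1$ of these tasks, fixing the inputs and targets of the rest.

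In the third case, predict by SOA on the observed labels. If the consistent hypotheses of some finite-class task disagree on its input, query that task. This happens on boundedly many rounds, since each such query removes a hypothesis. On every other round the finite-class tasks make no mistake, and we query all infinite-class tasks. By (3), these make at most $\kappa d^*$ mistakes on such rounds. ∎

### 5.3 High Confidence

The deterministic bound also controls the tails of randomized algorithms. Suppose the targets are fixed in advance, but the inputs may depend on earlier predictions and queries. Let $\mathsf M_\varepsilon$ be the infimum of all $z$ for which some learner guarantees $\Pr[M>z]\le\varepsilon$ against every such adversary.

**Theorem 6** *For every class with $|H|\ge2$, all $1\le\kappa\le K/2$, $n\ge K/\kappa$ and $0<\varepsilon\le1/8$,*
$$\mathsf M_\varepsilon\asymp\frac{K^2}{\kappa}\,\min\Big\{\Lambda,\ d+\frac{\lg(1/\varepsilon)}K\Big\}.$$

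The proof is in Appendix A.3. The first term is attained by SOAP and the second by uniform sampling. So at any given confidence level in this range, no blend of exploration and exploitation improves the worst-case bound by more than a constant over the better of these two rules.

## 6 Examples

Table 1 evaluates Theorem 1 and Proposition 2 for three classes, using (2) and the fact that a tree may test any $m$ fixed points.

Table 1: Optimal mistake bounds up to universal constants, for $\kappa=1$, $n\ge K$, $m=\lceil n/K\rceil$ and $N\ge2$.

| Class | Randomized | Deterministic |
|---|---|---|
| $N$ thresholds, with $m\ge\lg N$ | $K^2\lg N$ | $K^2\lg N$ |
| Singletons on $N$ points | $K^2$ | $K^2\lg\min(m+1,N)$ |
| Subsets of size at most $d$ of $N$ points, with $2d\le\min(m,N)$ | $K^2d$ | $K^2d\,\lg(\min(m,N)/d)$ |

Over long horizons, singletons are as hard for a deterministic learner as thresholds. The last row shows why Theorem 3 needs nested stars. Applying our adversary to a single star, or to a single Littlestone tree, would give only order $K^2(d+\lg N)$.

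## 7 Related Work and Conclusion

The model and its randomized upper bound for linear classifiers are due to Cohen and Crammer [7], who also allow non-separable data. We know of no earlier lower bound for deterministic learners in this model. Random sampling of labels, used in Proposition 2, is standard in label-efficient prediction [5].

The closest work on determinism is that of Chase and Mehalel [6] on apple tasting, where a label is seen only after a positive prediction. They separate deterministic from randomized learners. Their bounds are tight for particular classes, and for all classes up to logarithmic factors and class-dependent constants. Theorem 1 concerns a different kind of feedback and is tight for every class with universal constants. Besides their update rule, SOAP borrows committee disagreement from Seung, Opper and Sompolinsky [14], and experts that simulate SOA from Ben-David, Pál and Shalev-Shwartz [3]. Our adversary's play on a single star resembles Spencer's tenure game [15].

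On the combinatorial side, Balogh and Bollobás [2] found unavoidable traces in large set systems. Stars underlie the star number of Hanneke and Yang [9]. Hanneke [8] proved, with quantitative bounds, that an infinite class cannot have both finite star number and finite Littlestone dimension. These results produce one large configuration. Theorem 3 nests many configurations, makes their sizes agree across branches, and respects a depth budget, while losing only a constant factor in $\lg\Pi_H$. Its counting step is modeled on Pajor's proof of the Sauer–Shelah lemma [13].

To conclude, with noiseless labels and a shared annotator, the sequential growth function determines what deterministic learners can achieve. It remains open to obtain universal constants when the tasks have different classes, and to find the analogue of Theorem 6 for inputs fixed in advance.

## A Supplementary Material

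### A.1 Proof of Thm. 3

We first find one star with heavy petals. We then show that this step can be iterated within a depth budget, and finally make the star sizes agree across branches.

**Lemma 7** *Let $r\ge2$ and let $\mu$ be a finitely supported probability measure on hypotheses. Suppose that on some set of at most $r$ inputs, every label pattern has mass at most $1/2$. Then there is a $2^a$-star, with $2\le2^a\le r$, each of whose petals has mass at least $2^{-20a}$.*

**Proof:** For each of the inputs choose a literal of mass at most $1/2$. The complement of the union of these literals is a single label pattern, so the union has mass at least $1/2$.

Order the literals greedily as $A_1,A_2,\dots$, each time maximizing the mass $\beta_j$ of
$$C_j=A_j\setminus(A_1\cup\dots\cup A_{j-1}).$$
Then $\beta_1\ge\beta_2\ge\cdots$ and $\sum_j\beta_j\ge1/2$. Let $k\le r$ maximize $k^2\beta_k$. Since $\sum_jj^{-2}<2$, we have $\beta_k\ge1/(4k^2)$.

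If $k<96$, then $2^{-20}\le\beta_k\le\mu(A_1)\le1/2$. In this case $A_1$ and its complement form the required $2$-star.

Otherwise choose $s=2^a\ge2$ with $48s\le k<96s$. Put $k_0=\lceil k/2\rceil$ and $I=\{k_0,\dots,k\}$, so that $|I|\ge k/2$. The sets $C_i$ with $i\in I$ are disjoint and avoid $A_1,\dots,A_{k_0-1}$. The greedy choice at step $k_0$ and the choice of $k$ therefore give, for each $j\in I$,
$$\sum_{i\in I}\mu(A_j\cap C_i)\le\beta_{k_0}\le4\beta_k .$$
The term $i=j$ equals $\beta_j\ge\beta_k$, so the other terms sum to at most $3\beta_k$.

A uniformly random set $J\subseteq I$ of size $2s$ contains a given pair of distinct indices with probability at most $(2s/|I|)^2$. Hence some such $J$ satisfies
$$\sum_{i\in J}\ \sum_{j\in J\setminus\{i\}}\mu(A_j\cap C_i)\le\frac{12s^2\beta_k}{|I|}\le\frac{s\beta_k}2 .$$
For at least $s$ indices $i\in J$, the inner sum is at most $\beta_k/2$. Form a star from the literals of $s$ such indices. The petal of $A_i$ contains $C_i\setminus\bigcup_{j\in J\setminus\{i\}}A_j$, so its mass is at least
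$$\frac{\beta_k}2\ge\frac1{8(96s)^2}\ge2^{-17}s^{-2}\ge s^{-20}.\qquad∎$$

Fix $m$, let $\Lambda=\lg\Pi_H(m)$, and put $r=\lceil2m/\Lambda\rceil$. Since $\Lambda\le m$, we have $2\le r\le3m/\Lambda$. For $V\subseteq H$ define
$$F(V)=\max_T\ \sum_{\text{leaves }v\text{ of }T\text{ reached by }V}2^{-\operatorname{depth}(v)/r},$$
where $T$ ranges over decision trees of depth at most $m$. The sum takes finitely many values, so the maximum exists. Note that $F(V)>0$ exactly when $V\ne\emptyset$, and that
$$F(H)\ge2^{\Lambda-m/r}\ge2^{\Lambda/2}.\tag{4}$$

**Lemma 8** *If $F(V)\ge2$, then there is a $2^a$-star, with $2\le2^a\le r$, whose petals in $V$ all satisfy $F(P_j)\ge2^{-20a}F(V)$.*

**Proof:** Let $T$ attain $F(V)$. For each reached leaf $v$, choose one member of $V$ that reaches it and give this member mass $2^{-\operatorname{depth}(v)/r}/F(V)$. This defines a probability measure $\mu$ on $V$. Using the same tree $T$ for a subset $P\subseteq V$ shows that
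$$F(P)\ge\mu(P)F(V).\tag{5}$$

The mass at any leaf is at most $1/F(V)\le1/2$. The mass passing through any node of depth $j$ is at most $2^{-j/r}$, because the subtree at that node is itself a candidate in the definition of $F(V)$.

Walk down from the root, always to a child of largest mass, and stop at a leaf or at depth $r$. Consider the at most $r$ inputs tested along the walk. All hypotheses with a given pattern on these inputs either leave the walk into the same lighter child, or all arrive at its last node. In both cases their mass is at most $1/2$. Now apply Lemma 7 and (5). ∎

Let $\mathcal B_R(V)$ be the set of profiles of length exactly $R$ that $V$ supports and whose entries all satisfy $2^{\alpha_l}\le r$.

**Lemma 9** *If $R\ge0$ is an integer and $F(V)\ge2^{20R}$, then $\sum_{\alpha\in\mathcal B_R(V)}2^{|\alpha|}\ge2^R$.*

**Proof:** We use induction on $R$. For $R=0$, the set $V$ is nonempty and supports the empty profile. For $R\ge1$, take the $2^a$-star of Lemma 8. Its petals satisfy $F(P_j)\ge2^{20(R-a)}>0$. If $a\ge R$, the profile $(a,0,\dots,0)$ alone suffices.

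Suppose $a<R$. For a profile $\sigma$ of length $R-a$, let $k(\sigma)$ be the number of petals with $\sigma\in\mathcal B_{R-a}(P_j)$. For every integer $g\ge0$ with $2^g\le k(\sigma)$, we claim that
$$(g,\underbrace{0,\dots,0}_{a-1},\sigma)\in\mathcal B_R(V).$$
For $g\ge1$, keep the literals of $2^g$ of those petals. For $g=0$, use that $V$ contains one of them.

Different pairs $(g,\sigma)$ give different profiles, and the powers of two not exceeding an integer $k\geq 0$ sum to at least $k$. Therefore
$$\sum_{\alpha\in\mathcal B_R(V)}2^{|\alpha|}\ \ge\ \sum_\sigma k(\sigma)2^{|\sigma|}\ =\ \sum_{j=1}^{2^a}\ \sum_{\sigma\in\mathcal B_{R-a}(P_j)}2^{|\sigma|}\ \ge\ 2^a\,2^{R-a}.\qquad∎$$

**Proof of Theorem 3:** The petals of an $s$-star are separated by testing its first $s-1$ literals. Doing this recursively shows that a supported profile $\alpha$ gives $\Pi_H(c(\alpha))\ge2^{|\alpha|}$. This is the first inequality.

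For the second, $H$ supports the profile $(1)$, which has cost $1$. This suffices if $\Lambda<40$. Otherwise put $R=\lfloor\Lambda/40\rfloor\ge\Lambda/80$. Every profile in $\mathcal B_R(H)$ has cost at most $Rr\le m$, and hence size at most $B$. By (4) and Lemma 9,
$$2^R\le\sum_{\alpha\in\mathcal B_R(H)}2^{|\alpha|}\le8^B\sum_{\alpha\in\mathbb Z_{\ge0}^R}4^{-|\alpha|}=8^B(4/3)^R .$$
Thus $8^B\ge(3/2)^R\ge2^{R/2}$, and $B\ge R/6\ge\Lambda/480$. ∎

### A.2 Proof of Thm. 1

We start with the adversary. The next lemma allows the tasks to have different classes.

**Lemma 10** *Suppose that the classes of all $K$ tasks support the same profile $\alpha$. Let $\tau\ge1$ be an integer with $\nu=K-\tau\kappa\ge1$. Then an adversary can force any deterministic learner to make at least $\tau\nu|\alpha|/16$ mistakes within $\tau c(\alpha)$ rounds. Its inputs depend on the learner only through earlier predictions and queries.*

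**Proof:** The adversary works in phases. It keeps sets $V_1,\dots,V_K$ that support a common profile and are consistent with all answers given so far. It also keeps credits $z_1,\dots,z_K$, such that every $h\in V_i$ disagrees with at least $z_i$ of the past predictions for task $i$. Initially the sets are the entire classes and the credits are zero.

Delete leading zeros from the current profile and write it as $(a,\sigma)$, with $a\ge1$. Put $s=2^a$. For task $i$, take a star with literals $A_{i,j}=\{h:h(\xi_{i,j})=\zeta_{i,j}\}$, $j=1,\dots,s$, whose petals $P_{i,j}$ in $V_i$ support $\sigma$.

*Inputs and answers.* The phase consists of $s/2$ blocks of $\tau$ rounds. Throughout block $j$, task $i$ receives the input $\xi_{i,j}$, and any query about it is answered by $-\zeta_{i,j}$.

Call the petals with $j>s/2$ *reserve* petals. They are consistent with all these answers. A petal $P_{i,j}$ with $j\le s/2$ is also consistent, provided that task $i$ is not queried in block $j$. Let $f_i$ be the fraction of blocks in which task $i$ is not queried. At most $\tau\kappa$ tasks are queried in a block, so
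$$\sum_if_i\ge\nu.\tag{6}$$

*Charged petals.* Call a petal *charged* if it is consistent with the answers and each of its members disagrees with at least $\tau/2$ of the predictions for its task in this phase. We claim that task $i$ has at least $f_is/2$ charged petals.

If in some block $j$ the learner predicts $\zeta_{i,j}$ at least $\tau/2$ times, then all $s/2$ reserve petals are charged. Otherwise it predicts $-\zeta_{i,j}$ more than $\tau/2$ times in every block $j$. In that case $P_{i,j}$ is charged whenever task $i$ is not queried in block $j$. This proves the claim.

*A common reduction.* For $g=1,\dots,a$, let $N_g$ be the number of tasks with at least $s2^{-g}$ charged petals. If $f_i>0$, let $g_i$ be the least integer $g\ge1$ with $2^{1-g}\le f_i$. Since $2/s\le f_i\le1$, we have $g_i\le a$ and $f_i\le2^{2-g_i}$. By the claim, task $i$ is counted in $N_{g_i}$. So (6) gives
$$\nu\le\sum_{g=1}^a2^{2-g}N_g .$$
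Since $\sum_{g\ge1}g\,2^{2-g}=8$, some $g\le a$ has $N_g\ge\nu g/8$.

For this $g$, keep exactly $s2^{-g}$ petals in every task. In the $N_g$ tasks just counted, keep charged petals and increase $z_i$ by $\tau/2$. In the other tasks keep reserve petals. Replace $V_i$ by the union of its kept petals.

All the new sets support $(a-g,\sigma)$ and are consistent with the answers. The size of the profile has dropped by $g$, while $\sum_iz_i$ has increased by at least $\tau\nu g/16$. The cost of the profile has dropped by $s-s2^{-g}\ge s/2$, and the phase used $\tau s/2$ rounds.

When the size reaches zero, choose any targets $h_i\in V_i$. They agree with all answers, and the learner has made at least $\sum_iz_i\ge\tau\nu|\alpha|/16$ mistakes. ∎

Next we analyze the algorithm.

**Lemma 11** *If $\kappa\le K/2$ and $d<\infty$, then for every $n\geq 1$ SOAP makes at most $\frac{5K^2}{\kappa}\,(2\ln\Pi_H(m)+d)$ mistakes.*

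**Proof:** Fix the targets and inputs. Let $W_i$ be the total weight of task $i$, which is initially $1$. Let $M^{\rm q}$ be the total number of queried mistakes, and let $M_i^{\rm u}$ be the number of unqueried mistakes of task $i$.

*Upper bound on the weights.* In a queried task, the fraction $e_i$ of the weight that votes wrongly satisfies $e_i\ge q_i$ and $e_i\ge M_{i,t}/2$. So $\ln W_i$ changes by at most
$$-e_i/2\le-q_i/4-M_{i,t}/8 .$$
In any other task, $\ln W_i$ increases by at most $pq_i/4$. Splitting and discarding particles do not increase the weight. Since the largest $q_i$ are queried, $\sum_{i\text{ queried}}q_i\ge p\sum_iq_i$. Summing over tasks and rounds, the final weights satisfy
$$\sum_i\ln W_i\le-M^{\rm q}/8.\tag{7}$$

*Lower bound on the weights.* Fix a task $i$. For each $S$, follow the particle that takes the true label at every split. It is never discarded, since its set contains $h_i$. Let $E(S)$ be the number of its wrong votes. By (3), at most $d$ of these votes occur on rounds that are queried or belong to $S$. In particular, its weight is halved at most $d$ times. It is multiplied by $1+p/4$ at least $M_i^{\rm u}-E(S)$ times.

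By (1), at a split from $V$ to $V'$ with $\rho$ further splits remaining, this particle keeps at least a fraction $\Pi_{V'}(\rho)/\Pi_V(\rho+1)$ of the weight. Its set only shrinks between splits, so the product of these fractions telescopes to at least $1/\Pi_H(|S|)$.

Now regard $S$ as random, containing each round independently with probability $p$. The run of SOAP is fixed and does not depend on this draw. We have shown that
$$W_i\ge\mathbb E_S\left[\frac{2^{-d}\,(1+p/4)^{M_i^{\rm u}-E(S)}}{\Pi_H(|S|)}\right].$$
Whether the particle votes wrongly on round $t$ depends only on $S\cap\{1,\dots,t-1\}$. Hence $p\,\mathbb E[E(S)]$ is the expected number of wrong votes on rounds in $S$, which is at most $d$. Also, by (1) and $\mathbb E|S|\le m$,
$$\mathbb E\ln\Pi_H(|S|)\le\mathbb E\big[\lceil|S|/m\rceil\big]\ln\Pi_H(m)\le2\ln\Pi_H(m).$$
Jensen's inequality and $p/5\le\ln(1+p/4)\le p/4$ now give
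$$\ln W_i\ge\frac p5M_i^{\rm u}-\frac d4-d\ln2-2\ln\Pi_H(m).$$
Sum over $i$ and combine with (7). Since $p/5\le1/8$ and $1/4+\ln2<1$, we get $pM/5\le K(2\ln\Pi_H(m)+d)$. ∎

**Proof of Theorem 1:** *Upper bound.* First let $\kappa\le K/2$. If $d\le m$, then $d\le\Lambda$ by (2), and Lemma 11 gives
$$\mathsf M_{\det}\le12K^2\Lambda/\kappa.\tag{8}$$
If $d>m$, then $\Lambda=m$, and (8) follows from $M\le Kn$. Thus (8) holds for all $n\ge1$, and its right side is at most $24G\Lambda$.

Now let $\kappa>K/2$ and $\nu=K-\kappa$. We may assume $d<\infty$, since otherwise $M\le Kn$ suffices. Query $K-2\nu$ fixed tasks on every round and run SOA on them. This costs at most $K\min(d,n)$ mistakes. The other $2\nu$ tasks share the remaining $\nu$ labels. By (8), they cost at most
$$48\nu\lg\Pi_H(\lceil n/2\rceil)\le48G\Lambda .$$

*Lower bound.* Take a complete tree of depth $\min(d,n)$ all of whose leaves are reached. Descending it in every task against the learner's predictions forces $K\min(d,n)$ mistakes.

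For the other term, put
$$\tau=\max\{1,\lfloor K/(2\kappa)\rfloor\},\qquad\nu=K-\tau\kappa.\tag{9}$$
If $\kappa\le K/2$, then $\tau\ge K/(4\kappa)$ and $\nu\ge K/2$, so $\tau\nu\ge K^2/(8\kappa)\ge G/8$. Moreover $pn\ge1$ gives $m\le2pn$, and hence $\tau m\le n$. If $\kappa>K/2$, then $\tau\nu=K-\kappa\ge G/2$ and $\tau m=m\le n$.

Theorem 3 supplies a profile of cost at most $m$ and size at least $\Lambda/480$. By Lemma 10, within $n$ rounds the learner makes at least
$$\frac{G\Lambda}{8\cdot16\cdot480}\ge2^{-16}G\Lambda$$
mistakes. Any remaining rounds may be filled with arbitrary inputs. ∎

### A.3 Extension to Randomized Learners

**Proof of Proposition 2:** Query a uniformly random set of $\kappa$ tasks on each round, and run SOA on the observed labels. Each mistake is queried with conditional probability $p$, and by (3) at most $Kd$ mistakes are queried. Thus $\mathbb E[M]\le Kd/p$. Also $M\le Kn\le Km/p$ for any learner. This proves the upper bound.

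For the lower bound, let $k=\min(d,m)$ and take $\tau$ from (9). In both cases of that definition, $\tau\ge K/(4\kappa)$ and $\tau k\le n$. Each task follows an independent uniformly random path in a complete tree of depth $k$ all of whose leaves are reached. Each node on the path is shown for a block of $\tau$ rounds.

On any round, at least $K-(\tau-1)\kappa\ge K/2$ tasks have not been queried earlier in the block. Conditioned on the learner's view, the label of each such task is uniform. The number $M'$ of mistakes in these $\tau k$ rounds therefore satisfies
$$\mathbb E[M']\ge\frac{\tau Kk}4\ge\frac{K^2k}{16\kappa}.\tag{10}$$
Some fixed choice of paths attains at least this expectation. ∎

**Proof of Theorem 6:** Write $\ell=\lg(1/\varepsilon)$.

*Upper bound.* The term $\Lambda$ follows from (8). For the other term, assume $d<\infty$ and use the uniform rule above. Let $M_t$ be the number of mistakes on round $t$, and let $Y_t$ be the number of them that are queried.

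By [10, Thm. 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. So, conditioned on the past and on the current inputs,
$$\mathbb E\big[e^{-Y_t}\big]\le\Big(1-(1-e^{-1})\frac{M_t}K\Big)^\kappa\le e^{-pM_t/2}.$$
It follows that $\mathbb E\exp(pM/2-\sum_tY_t)\le1$. Since $\sum_tY_t\le Kd$, Markov's inequality gives $M\le(2/p)(Kd+\ln(1/\varepsilon))$ with probability at least $1-\varepsilon$.

*Lower bound.* In (10) we also have $M'\le\tau Kk$. Hence $\Pr[M'\ge\tau Kk/8]\ge1/7>\varepsilon$, and the same holds for some fixed choice of paths. This gives
$$\mathsf M_\varepsilon\ge\frac{K^2}{32\kappa}\min(d,m).\tag{11}$$

Next let $B'=\min\{\lceil\Lambda/480\rceil,\lfloor\ell/(2K)\rfloor\}$. By Theorem 3, after decreasing entries, $H$ supports a profile of size $B'$ and cost at most $m$. Choosing one hypothesis from each bottom petal gives a subclass $H'$ of size $2^{B'}$ that supports the same profile. Use the adversary of Lemma 10 for $H'$, with $\tau$ from (9), as the rule for choosing inputs.

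For each value $\omega$ of the learner's random bits, the game of Lemma 10 ends with a target vector $\mathbf h(\omega)\in(H')^K$ on which at least $K^2B'/(128\kappa)$ mistakes are made. Some fixed vector $\mathbf h$ equals $\mathbf h(\omega)$ with probability at least $2^{-KB'}\ge\sqrt\varepsilon>\varepsilon$. Fix $\mathbf h$ as the true targets. Whenever $\mathbf h(\omega)=\mathbf h$, the true answers coincide with those of Lemma 10, and so the two runs are identical. Therefore
$$\mathsf M_\varepsilon\ge\frac{K^2B'}{128\kappa}.\tag{12}$$

Finally, since $\Lambda\le m$ and $\min(d,m)\ge1$,
$$\min\{\Lambda,\ d+\ell/K\}\le\min(d,m)+\min(\Lambda,\ell/K)\le3\min(d,m)+480B'.$$
Together with (11) and (12), this proves the lower bound. ∎
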